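# The exact cost of arbitrary volatility for break detection in the correlation structure of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between financial returns tend to change when their volatilities change. We determine how much power a test of constant correlation must give up in order to be valid under completely arbitrary volatilities, for centred, conditionally elliptical observations with unrestricted tails. The local power envelope is obtained in closed form, and it is asymmetric. When the ratio of the two volatilities is in fact stable, stretches of increased absolute correlation keep all their information. Stretches of decreased absolute correlation keep exactly the fraction

$$
e(\rho)=\sqrt{1-\rho^2}\;\frac2\pi\int_0^\infty\frac{du}{\cosh u\,\cosh\tau u},\qquad \tau=\frac2\pi\arcsin\rho .
$$

The optimal score and the least favourable volatility are explicit. They lead to a multiple break algorithm that is valid in finite samples under every volatility process and recovers the number of breaks down to the sharp threshold. For Gaussian returns on any number of assets, we characterize the correlation changes that can be detected without loss.

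## 1. Introduction and Summary

The rise of correlations in a crisis is difficult to separate from the simultaneous movement of volatilities (Forbes and Rigobon, 2002). Galeano and Wied (2014) estimate the number and dates of correlation breaks by binary segmentation with the test of Wied, Krämer and Dehling (2012). They assume constant variances and stress that arbitrary variance fluctuations are excluded. Their statistic needs such a restriction, because movements in the ratio of two volatilities pull the empirical correlation towards zero.

Later work weakens the restriction. Demetrescu and Wied (2019) filter the margins, and Dette, Wu and Zhou (2019) estimate piecewise smooth variances. Archakov (2026) builds fluctuation tests from the score of Tyler (1987). These permit an arbitrary common volatility factor, provided the relative scales are constant or drift slowly. He also observes that unequal scales turn his estimand into a lower bound for the absolute correlation. Finally, the signs of the returns are unaffected by any volatility, but they are inefficient (Blomqvist, 1950; Hansen and Luo, 2023).

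This leaves a basic question unanswered. If validity under every volatility process is demanded, how much power can be retained? We give the exact answer. Signs are optimal if the volatility ratio is unrestricted under the alternative as well, and they are strictly suboptimal once it varies slowly. If it is stable, a rise of the absolute correlation costs nothing, while a fall costs the factor $e(\rho)$. The central step is the explicit solution of an infinite-dimensional projection problem (Lemma 1). To our knowledge, this solution, the resulting score and the envelope are new.

Several tools are borrowed. Efficient scores in mixture models are studied by Lindsay (1983), and one-sided testing over tangent cones by Rieder (2014). We use the complex parametrization of the Cauchy law in McCullagh (1996). The algorithm combines the weighted Bonferroni scheme of Jang and Walther (2024), who obtained the sharp threshold for Gaussian mean changes, with betting martingales (Waudby-Smith and Ramdas, 2024). The volatility forecast follows Goldenshluger and Nemirovski (1997), and its error has the order found by Baby and Wang (2019), up to logarithms.

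Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 evaluates the constants and Section 5 concludes. The Appendix contains the proofs.

## 2. An algorithm for change points under arbitrary volatility

Fix $\Theta=[\theta_*,\pi-\theta_*]$ with $0<\theta_*<\pi/2$. We observe $(X_t,Y_t)$ for $t=1,\dots,T$, where $T\ge3$, and write $L=\log T$.

**Assumption 1.** There are deterministic $\theta_t\in\Theta$ and variables $\sigma_{x,t}>0$, $\sigma_{y,t}>0$, $U_t$, adapted to a filtration $(\mathcal F_t)$, such that

$$
X_t=\sigma_{x,t}\cos U_t,\qquad Y_t=\sigma_{y,t}\cos(U_t-\theta_t).
$$

The angle $U_t$ is uniform on $[0,2\pi)$ and independent of $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\sigma_{x,t},\sigma_{y,t})$.

The conditional correlation is $\rho_t=\cos\theta_t$, and $t$ is a *break* if $\theta_t\ne\theta_{t+1}$. The radius of an elliptical innovation can be absorbed into the two volatilities. The model therefore contains Gaussian and Student innovations with any GARCH, stochastic or deterministic volatility. It requires no moments, stationarity or mixing.

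Let $b_t=\log(\sigma_{y,t}/\sigma_{x,t})$. Then $Y_t/X_t=e^{b_t}(\cos\theta_t+\sin\theta_t\tan U_t)$ is conditionally Cauchy. Hence

$$
Z_t=(S_t,A_t)=\big(\operatorname{sign}(X_tY_t),\ \log|Y_t/X_t|\big)
$$

has density $p_{\theta_t}(s,a-b_t)$ given $\mathcal G_t$, where

$$
p_\theta(s,a)=\frac{\sin\theta}{2\pi(\cosh a-s\cos\theta)},\qquad s=\pm1,\quad a\in\mathbb R .
$$

Put $\beta_1=\pi-\theta$, $\beta_{-1}=\theta$ and $\tau=1-2\theta/\pi$. We use three bounded scores:

$$
\begin{aligned}
\psi^0_\theta(s,a)&=-s/\beta_s,\\
\psi^1_\theta(s,a)&=-\frac{2s}{\sin\theta}\int_{\mathbb R}\frac{\cosh\tau u}{\cosh u}\,p_\theta(-s,a-2\tau u)\,du,\\
\psi^2_\theta(s,a)&=\partial_\theta\log p_\theta(s,a)=\cot\theta-2\pi s\,p_\theta(s,a).
\end{aligned}
$$

The first is the sign score, the second is new, and the third is Tyler's. By Lemma 1, their variances under $p_\theta$ are

$$
I_0(\theta)=\frac1{\theta(\pi-\theta)},\qquad
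I_1(\theta)=\frac1{\pi\sin\theta}\int_0^\infty\frac{du}{\cosh u\cosh\tau u},\qquad
I_2(\theta)=\frac1{2\sin^2\theta}.
\tag{1}
$$

Thus $I_1/I_2=e(\rho)$. At the true $\theta$, the scores $\psi^0$ and $\psi^1$ have mean zero for every volatility ratio. The mean of $\psi^2$ is a nonnegative multiple of $\rho$.

The scores are evaluated at $\hat Z_t=(S_t,A_t-\hat b_t)$, where $\hat b_t$ is a forecast of $b_t$. Set $\hat b_1=0$. For $t\ge2$, let $\bar A_{t,h}$ be the average of $A_{t-h},\dots,A_{t-1}$. Intersect the closed intervals $\bar A_{t,h}\pm2L^2/\sqrt h$ for $h=1,2,\dots,t-1$, stopping before the intersection becomes empty, and let $\hat b_t$ be the midpoint.

With $K=\lceil L\rceil$, define three finite sets.

- $\mathcal J$ consists of the integer intervals $(u,v]\subset(0,T]$ such that, for some $i\ge0$, both endpoints are multiples of $2^i$ and $v-u\le K2^i$.
- $\mathcal P$ consists of the pairs $(J,J')$ from $\mathcal J$ with $J$ entirely to the left of $J'$ and a gap of at most $|J|\vee|J'|$. The *span* of the pair is $\{\min J,\dots,\max J'-1\}$.
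- $\Lambda=\{0\}\cup\{\pm\lambda_0(1+1/K)^{-i}:0\le i\le2K^2\}$, where $\lambda_0=(2\sup_{j,\vartheta}\|\psi^j_\vartheta\|_\infty)^{-1}$.

Put $C_T=9|\Lambda|^2\sum_{\mathcal P}(|J|\wedge|J'|)/T$. For a level $\alpha\in(0,1)$, the algorithm has three steps.

1. For $J\in\mathcal J$ and $\vartheta\in\Theta$, let
$$
Q_J(\vartheta)=\max_{j,\lambda}\sum_{t\in J}\log\big(1+\lambda\psi^j_\vartheta(\hat Z_t)\big).
$$
The maximum runs over $j\in\{0,1,2\}$ and $\lambda\in\Lambda$, subject to $\lambda\cos\vartheta\le0$ when $j=2$.

2. Call $(J,J')\in\mathcal P$ *significant* if
$$
\inf_{\vartheta\in\Theta}\{Q_J(\vartheta)+Q_{J'}(\vartheta)\}>\log\frac{T}{|J|\wedge|J'|}+\log\frac{C_T}{\alpha}.
$$

3. Among the spans of significant pairs, report the smallest right endpoint as a break and delete all spans containing it. Repeat until no span remains. Let $\hat\ell$ be the number of reported breaks.

## 3. Asymptotic results

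Validity will always refer to the whole of Assumption 1. Power depends on how much the volatility ratio actually moves. Fix $\kappa\in(0,1/4)$, and for an interval $J$ let $V(J)=\sum_{t,t+1\in J}|b_{t+1}-b_t|$.

- Every interval is of *type 0*.
- An interval is of *type 1* if $V(J)\le|J|^{1-\kappa}$ almost surely.
- An interval is of *type 2* if $V(J)\le|J|^{1/4-\kappa}$ almost surely.

Even type 2 allows a growing number of jumps in the ratio. The common volatility factor is unrestricted in every type.

Let $i_j(\theta,x)=1$ if $j=2$ and $x\cos\theta\ge0$, and let $i_j(\theta,x)=j$ otherwise. Define

$$
I_j(\theta;x)=I_{i_j(\theta,x)}(\theta).
$$

For type 2, a small shift $x$ of $\theta$ thus receives information $I_2$ if it raises $|\rho|$ and $I_1$ if it lowers $|\rho|$.

A sequence of tests $\varphi_T$ is *valid* if $\limsup_T\sup\mathsf E\varphi_T\le\alpha$, where the supremum is over all processes that satisfy Assumption 1 and have no break. Fix $\theta$ in the interior of $\Theta$ and a step function $g$ on $[0,1]$ that is not almost everywhere constant. Let $\mathcal A_T^j$ consist of the processes for which $\theta_t=\theta+g(t/T)/\sqrt T$ and $(0,T]$ is of type $j$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

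**Theorem 1 (power envelope).** *For $j\in\{0,1,2\}$, let*

$$
\Delta_j^2=\min_{c\in\mathbb R}\int_0^1 I_j\big(\theta;g(z)-c\big)\,\big(g(z)-c\big)^2\,dz .
\tag{2}
$$

*(a) Every valid sequence of tests satisfies*
$$
\limsup_T\ \inf_{\mathcal A_T^j}\mathsf E\varphi_T\le\Phi(\Delta_j-z_\alpha).
$$
*For $j=2$, this holds even if the infimum is restricted to independent observations with $\sigma_{x,t}=\sigma_{y,t}$.*

*(b) There is a valid sequence, depending on $(\theta,g,j)$, for which $\inf_{\mathcal A_T^j}\mathsf E\varphi_T\to\Phi(\Delta_j-z_\alpha)$.*

If the volatility ratio were known to be constant, the problem would reduce to the parametric Cauchy family, where (2) has weight $I_2$ throughout. The case $j=2$ therefore measures exactly the cost of protection against volatility that is absent from the data. For $\rho\neq0$, the least favourable constant $c$ is an expectile of $g$ rather than its mean.

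The same constants govern the estimation of many breaks, and here a single procedure adapts to all unknown quantities. The number $\ell$ of breaks, their sizes and their positions may depend on $T$.

**Assumption 2.** The breaks $t_1,\dots,t_\ell$, numbered in any order, have disjoint windows $(t_k-n_k,t_k+n_k']\subset(0,T]$. On the two halves $(t_k-n_k,t_k]$ and $(t_k,t_k+n_k']$, the angle has constant values $\vartheta_k$ and $\vartheta_k'$. Both halves are of type $j_k$, and $m_k=n_k\wedge n_k'\ge T^{\zeta_0}$ for a fixed $\zeta_0>0$.

The *energy* of the $k$-th break is

$$
\mathcal E_k=(\vartheta_k-\vartheta_k')^2\left(\frac1{n_kI_{j_k}(\vartheta_k;\vartheta_k-\vartheta_k')}+\frac1{n_k'I_{j_k}(\vartheta_k';\vartheta_k'-\vartheta_k)}\right)^{-1}.
$$

**Theorem 2.** *(a) Under Assumption 1, for every $T$, the following holds with probability at least $1-\alpha$: the span of every significant pair contains a break, and $\hat\ell\le\ell$.*

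*(b) Suppose also that Assumption 2 holds, that $\log(1/\alpha)=o(L)$ and that, for a fixed $\varepsilon>0$ and all $k$,*

$$
\sqrt{\mathcal E_k}\ge\sqrt{2\log(T/m_k)}+\sqrt{2\log k}+\varepsilon\sqrt L .
\tag{3}
$$

*Then, with probability at least $1-\alpha-o(1)$, we have $\hat\ell=\ell$ and each window contains exactly one reported break.*

No break has to dominate the others, and the types may differ from break to break. Part (a) remains true with any $\mathcal F_{t-1}$-measurable forecast, for example one from a misspecified GARCH model.

The threshold (3) is sharp. Fix an interior $\theta$, a type $j$, numbers $r,\varepsilon>0$ and exponents $\zeta,\chi>0$ with $\zeta+\chi<1$. Let $\mathcal C_T$ consist of the processes that satisfy Assumptions 1 and 2 with $\zeta_0=\zeta/2$ and in which all but at most $2T^\chi$ breaks have energy at least $L^2$. Each remaining break must have halves of type $j$ and lengths $\lfloor T^\zeta\rfloor$ and $\lfloor rT^\zeta\rfloor$, angles within $1/L$ of $\theta$, and

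$$
\sqrt{\mathcal E_k}\ge\big(\sqrt{2(1-\zeta)}+\sqrt{2\chi}-\varepsilon\big)\sqrt L .
\tag{4}
$$

With $+\varepsilon$ in place of $-\varepsilon$, Theorem 2(b) applies to this class.

**Theorem 3.** *Every estimator $\tilde\ell$ satisfies $\inf_{\mathcal C_T}\mathsf P(\tilde\ell=\ell)\to0$.*

Finally, the asymmetry persists when the benchmark is the best Gaussian test, in any fixed dimension $d\ge2$. Consider a known positive definite baseline correlation matrix $R$. The null hypothesis is $\mathbf X_t=D_tR^{1/2}\mathbf U_t$. Here $D_t$ is an arbitrary positive diagonal matrix, and $\mathbf U_t$ is uniform on the unit sphere and independent of $D_t$ and the past. Validity now refers to this null hypothesis.

Under the alternative, the observations are independent $N(0,D(R+H/\sqrt T)D)$. The positive diagonal matrix $D$ is fixed and unknown, and $H\ne0$ is symmetric with zero diagonal.

Projecting out the scores of the variances leaves the efficient Gaussian score $x'\Omega x/2$. It is determined by

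$$
R\Omega R=H-\Gamma R-R\Gamma\ \text{ for some diagonal }\Gamma,\qquad \operatorname{diag}(\Omega R)=0 .
$$

The classical envelope for Gaussian data with constant unknown variances is $\Phi(\Delta-z_\alpha)$, where $\Delta^2=\operatorname{tr}(\Omega R\Omega R)/2$.

**Theorem 4.** *A valid sequence of tests attains limiting power $\Phi(\Delta-z_\alpha)$ for every $D$ if and only if*

$$
\sum_{i<k}\Omega_{ik}R_{ik}(v_i-v_k)^2\ge0\quad\text{for all }v\in\mathbb R^d .
\tag{5}
$$

*If (5) fails, there is $\Delta'<\Delta$ such that every valid sequence has asymptotic power at most $\Phi(\Delta'-z_\alpha)$.*

Note that $\operatorname{tr}(\Omega H)=2\Delta^2>0$. For $d=2$, condition (5) therefore says $R_{12}H_{12}\ge0$. For a common shift of a positive equicorrelation, it says that the shift is upwards. In these cases a loss of diversification can be detected with full Gaussian efficiency by a test that assumes nothing about the volatilities.

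## 4. Numerical illustration

The integral in (1) is elementary for $\tau=0$, $1/3$ and $1/2$. This gives the following efficiencies.

| $\lvert\rho\rvert$ | Signs, $I_0/I_2$ | New score, $I_1/I_2=e(\rho)$ |
|---|---|---|
| $0$ | $8/\pi^2\approx0.811$ | $1$ |
| $1/2$ | $27/(4\pi^2)\approx0.684$ | $4/3-\sqrt3/\pi\approx0.782$ |
| $1/\sqrt2$ | $16/(3\pi^2)\approx0.540$ | $2-\sqrt2\approx0.586$ |

As $|\rho|\to1$, both columns are asymptotic to $(2/\pi)\sqrt{1-\rho^2}$. The advantage of a rise over a fall then grows without bound, and signs become efficient for falls.

Suppose there is one break and the regime with larger $|\rho|$ occupies a fraction $z$ of a type 2 sample. By (2), the efficiency relative to a volatility ratio known to be constant is $\{1-z+z/e(\rho)\}^{-1}$. At $\rho=1/\sqrt2$ this is $0.934$ for $z=0.1$, but only $0.611$ for $z=0.9$.

## 5. Conclusions

For conditionally elliptical data, correlation breaks can be detected without any model for the volatilities. The three informations in (1) describe the unavoidable cost, both for local testing and for counting many breaks.

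The results assume centred observations. Theorem 1 concerns the power that can be guaranteed over all tails and common volatility factors. For Gaussian alternatives, Theorem 4 decides whether there is a loss, but we have not computed its size. The constants in the algorithm were chosen for the asymptotic theory and have not been calibrated by simulation.

## A. Appendix

Constants $C$ may change from line to line and do not depend on $T$ or on the volatility process. We write $\mathsf E_t=\mathsf E(\cdot\mid\mathcal G_t)$. Since $\mathcal G_t\subset\mathcal F_t\subset\mathcal G_{t+1}$, sums of adapted variables centred by $\mathsf E_t$ are martingales.

### A.1. The optimal score and the least favourable volatility

Let $\mathsf E_{\theta,b}$ denote expectation under $p_\theta(s,a-b)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p_\theta)$. The map $(\theta,s)\mapsto(\pi-\theta,-s)$ preserves $p$ and changes the sign of each score, so it suffices to treat $\theta\le\pi/2$. At $\theta=\pi/2$ we have $\psi^1=\psi^2$ and $I_1=I_2$.

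For $\gamma=\pi-2\theta\in(0,\pi)$, define the Lévy density

$$
\nu(b)=\frac1{4\gamma\,\sinh(b/2)\,\sinh(\pi b/2\gamma)},\qquad b\ne0,
$$

and the function

$$
N(s,a)=\int_{\mathbb R}\left(\frac{p_\theta(s,a-b)+p_\theta(s,a+b)}{2p_\theta(s,a)}-1\right)\nu(b)\,db .
\tag{6}
$$

The bracket is bounded in absolute value by $C(\cosh b-1)$, which is $\nu$-integrable because $\gamma<\pi$. The function $N$ is the score produced by adding jumps with intensity $\nu$ to the log volatility ratio.

**Lemma 1.**

*(i) For all $b$, $\ \mathsf E_{\theta,b}\psi^0_\theta=\mathsf E_{\theta,b}\psi^1_\theta=0$ and $\ \mathsf E_{\theta,b}\psi^2_\theta=\cot\theta\,\dfrac{\cosh b-1}{\cosh b-\cos2\theta}$.*

*(ii) For $\theta<\pi/2$, $\ \psi^2_\theta=\psi^1_\theta+N$.*

*(iii) $\|\psi^j_\theta\|^2=\langle\psi^j_\theta,\psi^2_\theta\rangle=I_j(\theta)$ for $j=0,1,2$. Moreover $I_0<I_1\le I_2$, with equality only at $\theta=\pi/2$.*

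*Proof.* For $0<\beta<\pi$, let $f_\beta(a)=\sin\beta/\{2\pi(\cosh a+\cos\beta)\}$, so that $p_\theta(s,\cdot)=f_{\beta_s}$. We use the classical integrals

$$
\hat f_\beta(k)=\int e^{ika}f_\beta(a)\,da=\frac{\sinh k\beta}{\sinh k\pi},
$$

$$
\int_0^\infty\frac{\sinh zb}{\sinh(\pi b/2\gamma)}\,db=\gamma\tan\gamma z,\qquad
\int_0^\infty\frac{\cosh zb}{\cosh(\pi b/2\gamma)}\,db=\frac\gamma{\cos\gamma z}.
$$

The last two hold for $|\operatorname{Re}z|<\pi/2\gamma$. For $\gamma>0$, substituting $b=2\tau u$ in the definition of $\psi^1$ gives

$$
\psi^1_\theta(s,\cdot)=-s\,h*f_{\beta_{-s}},\qquad h(b)=\frac{\pi\cosh(b/2)}{\gamma\sin\theta\,\cosh(\pi b/2\gamma)} .
$$

Put $F(k)=\cosh2k\gamma+\cos\gamma$. Taking real and imaginary parts at $z=1/2+ik$, and using $\sin\theta=\cos(\gamma/2)$, we obtain

$$
\int(\cosh b-1)\cos kb\;\nu(b)\,db=\frac{\sin\gamma}{F},\quad
\int\sinh b\,\sin kb\;\nu(b)\,db=\frac{\sinh2k\gamma}{F},\quad
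\hat h=\frac{4\pi\cosh k\gamma}{F}.
\tag{7}
$$

In particular, $\int(\cosh b-1)\nu(b)\,db=\tan(\gamma/2)=\cot\theta$.

(i) The sign $s$ has probability $\beta_s/\pi$ for every $b$, which settles $\psi^0$. Since all kernels are even,

$$
\mathsf E_{\theta,b}\psi^1_\theta=-\sum_s s\,(h*f_{\beta_{-s}}*f_{\beta_s})(b)=0 .
$$

Next, $\sinh^2k(\pi-\theta)-\sinh^2k\theta=\sinh k\pi\sinh k\gamma$, so $\sum_s s\,f_{\beta_s}*f_{\beta_s}=f_\gamma$. Hence $\mathsf E_{\theta,b}\psi^2_\theta=\cot\theta-2\pi f_\gamma(b)$, which is the stated expression. With $f_0=0$, this also covers $\theta=\pi/2$.

(ii) Fix $s$, and write $\beta=\beta_s$ and $w(a)=\sinh a/(\cosh a+\cos\beta)$. Then $w'=2\pi\partial_\beta f_\beta$ has Fourier transform $2\pi k\cosh k\beta/\sinh k\pi$. Expanding $\cosh a=\cosh((a\mp b)\pm b)$ yields

$$
\begin{aligned}
d_b(a)&:=\frac{f_\beta(a-b)+f_\beta(a+b)}{2f_\beta(a)}-\cosh b\\
&=-\pi\cot\beta\,(\cosh b-1)\{f_\beta(a-b)+f_\beta(a+b)\}-\tfrac12\sinh b\,\{w(a+b)-w(a-b)\}.
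\end{aligned}
$$

The $L^1$ norm of $d_b$ is at most $Cb\sinh b$, which is $\nu$-integrable, and

$$
\hat d_b(k)=-\frac{2\pi}{\sinh k\pi}\big\{\cot\beta\,\sinh k\beta\,(\cosh b-1)\cos kb+\cosh k\beta\,\sinh b\,\sin kb\big\}.
$$

We have $N=\cot\theta+\int d_b\,\nu(b)\,db$, and therefore $\psi^2_\theta-N=-2\pi sf_\beta-\int d_b\,\nu(b)\,db$. Use (7) and $\cot\beta\sin\gamma=-s(1-\cos\gamma)$. The Fourier transform of $\psi^2_\theta-N$ is then

$$
\frac{2\pi\{-s\sinh k\beta\,(\cosh2k\gamma+1)+\cosh k\beta\,\sinh2k\gamma\}}{F\,\sinh k\pi}
=-s\,\frac{4\pi\cosh k\gamma}{F}\cdot\frac{\sinh k(\beta-s\gamma)}{\sinh k\pi}.
$$

Since $\beta_s-s\gamma=\beta_{-s}$, this is the Fourier transform of $\psi^1_\theta(s,\cdot)$.

(iii) The case $j=0$ is a Bernoulli calculation. For $j=2$, the Cauchy location-scale information is the identity matrix divided by twice the squared scale, and the curve $(\cos\theta,\sin\theta)$ has unit speed.

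For $j=1$, part (i) and Fubini's theorem give $\langle\psi^1,N\rangle=0$. Hence $\|\psi^1\|^2=\langle\psi^1,\psi^2\rangle$. By Parseval's identity and $\beta_1+\beta_{-1}=\pi$,

$$
\langle\psi^1,\psi^2\rangle=\frac1{2\pi}\int\hat h(k)\sum_s\frac{k\sinh k\beta_{-s}\cosh k\beta_s}{\sinh^2k\pi}\,dk
=\frac1{2\pi}\int\frac{k\,\hat h(k)}{\sinh k\pi}\,dk
=\int\frac{h(b)\,db}{4\pi\cosh^2(b/2)} .
$$

The substitution $b=2\tau u$ turns this into $I_1$.

Similarly $\langle\psi^0,N\rangle=0$. Thus $I_1-I_0=\|\psi^1-\psi^0\|^2$ and $I_2-I_1=\|\psi^2-\psi^1\|^2$. As $|a|\to\infty$, we have $\psi^1\to0$ and $\psi^2\to\cot\theta$, whereas $\psi^0$ is a nonzero constant for each $s$. This proves the strict inequalities. ∎

For a probability law $G$ on $\mathbb R$, put $p_{\theta,G}(s,a)=\int p_\theta(s,a-b)\,G(db)$. All partial derivatives of $p_\theta(s,a)$ in $(\theta,a)$ of order at most three are bounded by $Cp_\theta(s,a)$, uniformly on $\Theta$. Also $p_\theta(s,a)\le Ce^{-|a|}$.

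**Lemma 2.** *Fix an interior $\theta$, a type $j$, numbers $c,x\in\mathbb R$ and $\varepsilon>0$. There is $v$ with $|v-I_j(\theta;x)x^2|\le\varepsilon$, and for small $\delta>0$ there are laws $G,G'$, such that $P=p_{\theta+\delta(c+x),G}$ and $P'=p_{\theta+\delta c,G'}$ satisfy*

$$
\log\mathsf E_P(P/P')^u=\tfrac12(u+u^2)\,v\,\delta^2+O(\delta^3)\quad\text{for each fixed }u\in\mathbb R .
\tag{8}
$$

*For $j=2$, $G$ is the point mass at $0$. For $j=1$, $G$ is supported in a fixed bounded set and $G(\{0\})=1-O(\delta)$.*

*Proof.* It suffices to find a fixed density $p^*$ and a bounded function $\phi$ such that, uniformly, $P/p^*=1+O(\delta)$ and $\mathcal L=\log(P/P')=\delta\phi+O(\delta^2)$, with $v=\int\phi^2p^*$ as required. Indeed, then $\mathsf E_P\mathcal L^2=v\delta^2+O(\delta^3)$. The identity $\mathsf E_Pe^{-\mathcal L}=1$ gives $\mathsf E_P\mathcal L=v\delta^2/2+O(\delta^3)$, and (8) follows. By symmetry assume $\theta\le\pi/2$.

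Let $j\ge1$ and $p^*=p_\theta$. If $\theta=\pi/2$, or if $j=2$ and $x<0$, take both laws to be the point mass at $0$. Then $\phi=x\psi^2_\theta$.

Otherwise let $\nu_\eta$ be the measure $\nu(b)\,db$ restricted to $\eta\le|b|\le1/\eta$, and let $N_\eta$ be (6) with $\nu_\eta$ in place of $\nu$. For small $y\ge0$, let $G_y$ be $y\nu_\eta$ with the remaining probability placed at $0$. Then

$$
p_{\theta+\delta c,\,G_{\delta y}}/p_\theta=1+\delta(c\psi^2_\theta+yN_\eta)+O(\delta^2).
$$

Choose $(G,G')=(G_0,G_{\delta x})$ if $x\ge0$, and $(G,G')=(G_{\delta|x|},G_0)$ if $x<0$. In both cases $\phi=x(\psi^2_\theta-N_\eta)$. By Lemma 1(ii), this tends uniformly to $x\psi^1_\theta$ as $\eta\to0$. Fix $\eta$ small.

For $j=0$, let $G=G'$ have density $q(b)=e^{-|b|/B}/2B$, and let $p^*=p_{\theta,G}$. Then $\phi=x\,\partial_\theta\log p_{\theta,G}$. Since $|\log\{q(a-u)/q(a)\}|\le|u|/B$, dominated convergence gives $p_{\theta,G}(s,a)/q(a)\to\beta_s/\pi$ and $\partial_\theta p_{\theta,G}(s,a)/q(a)\to-s/\pi$, uniformly in $a$, as $B\to\infty$. So $\phi\to x\psi^0_\theta$ uniformly. Fix $B$ large. ∎

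**Lemma 3.** *Let $(b_t)$ be independent of $(U_t)$. Take $\log\sigma_{x,t}$ to be independent $N(0,T^4)$ variables, independent of both, and put $\sigma_{y,t}=e^{b_t}\sigma_{x,t}$. Up to total variation distance $C/T$, the data are then a randomization of $(Z_t)$ that does not depend on $(\theta_t,b_t)$.*

*Proof.* The data are equivalent to $(Z_t,\operatorname{sign}X_t,\log|X_t|)_{t\le T}$. The symmetry $U_t\mapsto U_t+\pi$ shows that the signs of the $X_t$ are fair coins independent of the other components. Also $\log|X_t|=\log\sigma_{x,t}+\log|\cos U_t|$. Deleting the second summand for all $t$ changes the joint law by at most $T\cdot T^{-2}\,\mathsf E\big|\log|\cos U_1|\big|$. ∎

In the lower bounds we use this common volatility factor. We may therefore assume that procedures see only $(Z_t)$.

### A.2. Auxiliary bounds

Put $\omega_t=(\hat b_t-b_t)^2\wedge1$. The scores and their first two derivatives in $(\vartheta,a)$ are uniformly bounded on $\Theta$. For $\psi^1$ this holds because $|\tau|$ is bounded away from one.

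**Lemma 4.** *For $\vartheta\in\Theta$, $x=\theta_t-\vartheta$ and $i\in\{0,1,2\}$,*

$$
\begin{aligned}
|\mathsf E_t\psi^i_\vartheta(\hat Z_t)-I_i(\vartheta)x|&\le C\big(x^2+|x|\sqrt{\omega_t}\,\mathbf 1_{i\ge1}+\omega_t\mathbf 1_{i=2}\big),\\
|\mathsf E_t\psi^i_\vartheta(\hat Z_t)^2-I_i(\vartheta)|&\le C\big(|x|+\sqrt{\omega_t}\,\mathbf 1_{i\ge1}\big).
\end{aligned}
$$

*Proof.* The conditional mean is $\mathsf E_{\theta_t,b}\psi^i_\vartheta$ with $b=b_t-\hat b_t$. Expand it in $\theta_t$ around $\vartheta$. By Lemma 1(i), the constant term is zero for $i\le1$ and $O(b^2\wedge1)$ for $i=2$. The linear coefficient is $\langle\psi^i_\vartheta(\cdot,\cdot+b),\psi^2_\vartheta\rangle$. It is bounded and Lipschitz in $b$, equals $I_i(\vartheta)$ at $b=0$, and is free of $b$ for $i=0$. The remainder is $O(x^2)$. The second inequality follows from boundedness and Lipschitz continuity in $(\theta_t,b)$. ∎

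**Lemma 5.** *With probability $1-o(1)$, uniformly under Assumption 1, every interval $J$ satisfies*
$$
\sum_{t\in J}\omega_t\le CL^4|J|^{1/3}(1+V(J))^{2/3}.
$$
*In particular, the average of $\omega_t$ over $J$ is at most $CL^4|J|^{-2\kappa/3}$ for type 1 and at most $CL^4|J|^{-1/2-2\kappa/3}$ for type 2.*

*Proof.* The variables $A_t-b_t$ are conditionally symmetric with uniformly exponential tails. By Bernstein's inequality for martingales, with probability at least $1-2T^2e^{-L^2/C}$, their average over every interval of length $h$ is at most $L^2/\sqrt h$ in absolute value, for all $h$. Work on this event.

Call $t\in J$ *$h$-good* if $[t-h,t]\subset J$ and $V([t-h,t])\le L^2/\sqrt h$. For such $t$, the value $b_t$ lies in each of the first $h$ intervals defining the forecast. Hence $\omega_t\le16L^4/h$.

Each increment of $b$ enters at most $h$ of the sums $V([t-h,t])$. So at most $h+h^{3/2}V(J)$ points of $J$ are not $h$-good. Classify each $t$ by the first $h\in\{1,2,4,\dots,h_0\}$ for which it is not $h$-good, if there is one. This gives

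$$
\sum_{t\in J}\omega_t\le CL^4\big\{(1+V(J))\sqrt{h_0}+|J|/h_0\big\}.
$$

Take a power of two $h_0$ of order $\{|J|/(1+V(J))\}^{2/3}$. If this quantity is below one, the claim follows from $\omega_t\le1$. ∎

**Lemma 6.** *Let $\xi_t$ be adapted, with $\mathsf E_t\xi_t\le0$ and $|\xi_t|\le\epsilon_T$, where $T\epsilon_T^4\to0$. For fixed $\Delta>0$, the event*

$$
\sum_{t\le T}\xi_t\ge\Delta z_\alpha,\qquad\Big|\sum_{t\le T}\xi_t^2-\Delta^2\Big|\le1/L
\tag{9}
$$

*has probability at most $\alpha+o(1)$.*

*Proof.* Put $\mu_t=\mathsf E_t\xi_t$ and $M=\sum(\xi_t-\mu_t)$. Then $M=O_P(\sqrt T\epsilon_T)$ and $\sum(\xi_t^2-\mathsf E_t\xi_t^2)=o_P(1)$. On (9), we have $\sum|\mu_t|\le M-\Delta z_\alpha$, so $\sum\mu_t^2\le\epsilon_T(|M|+\Delta|z_\alpha|)=o_P(1)$.

Fix $\eta\in(0,\Delta^2)$. Up to probability $o(1)$, event (9) thus implies that $M\ge\Delta z_\alpha$ and that the predictable variation of $M$ is within $\eta$ of $\Delta^2$.

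Continue the martingale indefinitely with independent symmetric steps $\pm\epsilon_T$. Martingales with uniformly vanishing increments and infinite total predictable variation, when indexed by that variation, converge weakly to a standard Brownian motion $W$ (Durrett and Resnick, 1978). The upper limit of the probability is therefore at most $\mathsf P(\sup_{|u-\Delta^2|\le\eta}W(u)\ge\Delta z_\alpha)$. Let $\eta\to0$. ∎

### A.3. Proof of theorems

*Proof of Theorem 1.* Let $c$ minimize (2), and put $x_t=g(t/T)-c$ and $\Delta=\Delta_j>0$.

(a) On each step of $g$, apply Lemma 2 with $\delta=T^{-1/2}$ and $x=x_t$. Draw the $b_t$ independently, from $G$ under the alternative and from $G'$ under the null hypothesis $\theta_t\equiv\theta+c/\sqrt T$.

By (8), the log-likelihood ratio of $(Z_t)$ converges to $N(v/2,v)$ under the alternative and to $N(-v/2,v)$ under the null hypothesis, for some $v\le\Delta^2+\varepsilon$. Lemma 3 and the Neyman–Pearson lemma bound the asymptotic power by $\Phi(\sqrt v-z_\alpha)$.

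For $j=0$ the alternative belongs to $\mathcal A_T^0$, and for $j=2$ it has $b_t\equiv0$. For $j=1$ it has $V((0,T])=O_P(\sqrt T)$, so conditioning $(b_t)$ on the type 1 bound changes its law by $o(1)$. Let $\varepsilon\to0$.

(b) Put $i_t=i_j(\theta,x_t)$. The objective in (2) is continuously differentiable in $c$. Its first-order condition and its minimum value give

$$
\frac1T\sum_tI_{i_t}(\theta)x_t=O(1/T),\qquad\frac1T\sum_tI_{i_t}(\theta)x_t^2=\Delta^2+O(1/T).
\tag{10}
$$

Define

$$
\xi_t(\vartheta)=T^{-1/2}x_t\psi^{i_t}_\vartheta(\hat Z_t),\qquad
\mathcal V=\{\vartheta:|\vartheta-\theta|\le2L/\sqrt T\},\qquad
\tilde\theta=\frac\pi T\sum_t\mathbf 1\{S_t=-1\}.
$$

The test rejects if $|\tilde\theta-\theta|\le L/\sqrt T$ and (9) holds for $\xi_t(\vartheta)$ for every $\vartheta\in\mathcal V$. We argue along arbitrary sequences of processes, which gives uniformity. In all cases $\tilde\theta=T^{-1}\sum\theta_t+O_P(T^{-1/2})$.

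*Level.* Suppose $\theta_t\equiv\vartheta$. If $\vartheta\notin\mathcal V$, the first rejection condition has probability $o(1)$. If $\vartheta\in\mathcal V$, Lemma 1(i) gives $\mathsf E_t\xi_t(\vartheta)\le0$ for large $T$. Indeed, $i_t=2$ requires $x_t\cos\theta<0$, and then $x_t\cos\vartheta<0$ as well. Lemma 6 proves validity.

*Power.* Take a process in $\mathcal A_T^j$, and let $\bar\omega$ be the average of the $\omega_t$. We have $\sqrt T(\theta_t-\vartheta)=x_t+c+\sqrt T(\theta-\vartheta)$. By Lemma 4 and (10), uniformly on $\mathcal V$,

$$
\sum_t\mathsf E_t\xi_t(\vartheta)=\Delta^2+O\big(L^2/\sqrt T+L\sqrt{\bar\omega}\,\mathbf 1_{j\ge1}+\sqrt T\bar\omega\,\mathbf 1_{j=2}\big).
$$

The remainder is $o_P(1)$ by Lemma 5. The martingale part $M(\vartheta)=\sum_t(\xi_t(\vartheta)-\mathsf E_t\xi_t(\vartheta))$ satisfies

$$
\mathsf E\sup_{\mathcal V}|M(\vartheta)-M(\theta)|\le\int_{\mathcal V}\mathsf E|M'(\vartheta)|\,d\vartheta\le CL/\sqrt T .
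$$

Lemmas 4 and 5 also give $\sum\mathsf E_t\xi_t(\theta)^2=\Delta^2+o_P(1/L)$ and $\sum(\mathsf E_t\xi_t(\theta))^2=o_P(1)$. The martingale central limit theorem yields $M(\theta)\to_dN(0,\Delta^2)$. Chebyshev's inequality and Lipschitz continuity in $\vartheta$ yield $\sup_{\mathcal V}|\sum\xi_t(\vartheta)^2-\Delta^2|=o_P(1/L)$.

The rejection probability therefore tends to $\mathsf P(N(\Delta^2,\Delta^2)\ge\Delta z_\alpha)=\Phi(\Delta-z_\alpha)$. ∎

*Proof of Theorem 2.* (a) If the span of $(J,J')$ contains no break, then $\theta_t$ has a single value $\vartheta$ on $J\cup J'$. Fix an admissible $(j,\lambda)$ for each of the two intervals. By Lemma 1(i), the product of the positive factors $1+\lambda\psi^j_\vartheta(\hat Z_t)$ over $J\cup J'$ has expectation at most one.

There are at most $9|\Lambda|^2$ choices. By Markov's inequality, the pair is significant with probability at most $9|\Lambda|^2\alpha(|J|\wedge|J'|)/(TC_T)$. These bounds sum to at most $\alpha$. The spans whose endpoints are reported in Step 3 are disjoint, so $\hat\ell\le\ell$ whenever each of them contains a break.

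(b) All $o(\cdot)$ terms below are uniform in $k$.

*The critical value.* Call the index $i$ in the definition of $\mathcal J$ the level. There are $O(L)$ levels, and at each level the lengths of the intervals sum to at most $K^2T$. Each interval has $O(K^2)$ partners per level that are at least as long as itself. Hence $\log C_T=O(\log L)$.

Every interval of length $n$ contains a member of $\mathcal J$ that omits at most $2n/K$ points at each end. To see this, use the smallest $i$ with $n\le K2^i$. The halves of the $k$-th window thus contain a pair $(J,J')\in\mathcal P$ of lengths $(1-o(1))n_k$ and $(1-o(1))n_k'$. Its critical value is $\log(T/m_k)+o(L)$.

*A good event.* Consider the sums of $\psi^i_\vartheta$, $\partial_\vartheta\psi^i_\vartheta$ and $(\psi^i_\vartheta)^2$ over an interval of length $n$, evaluated at $\hat Z_t$ and centred by $\mathsf E_t$. Apply Azuma's inequality on a grid of mesh $1/T$ in $\Theta$, and use Lipschitz continuity between grid points. With probability $1-o(1)$, all these sums are at most $C\sqrt{nL}$ in absolute value, for all intervals and all $i$ and $\vartheta$. Let $\mathcal B$ be the intersection of this event with that of Lemma 5.

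*A bound for $Q_J$.* Put $o_J=\operatorname{sign}(\vartheta_k-\vartheta_k')$ and $i=i_{j_k}(\vartheta_k,o_J)$. If $i=2$ and $|\vartheta_k-\pi/2|\le1/L$, replace $i$ by $1$. This changes $I_i(\vartheta_k)$ by a factor $1+o(1)$. Define

$$
w=\sqrt{|J|I_i(\vartheta_k)},\qquad
W=\frac{o_J}w\sum_{t\in J}\big(\psi^i_{\vartheta_k}(\hat Z_t)-\mathsf E_t\psi^i_{\vartheta_k}(\hat Z_t)\big),\qquad
D(\vartheta)=o_Jw(\vartheta_k-\vartheta)+W .
$$

Define $w'$, $W'$ and $D'$ in the same way for $J'$, exchanging the roles of $\vartheta_k$ and $\vartheta_k'$. We claim that on $\mathcal B$,

$$
Q_J(\vartheta)\ge\tfrac12\min\{D(\vartheta)_+^2,\,4L\}-o(L)\quad\text{for all }\vartheta\in\Theta,
\tag{11}
$$

and likewise for $J'$. Put $x=o_J(\vartheta_k-\vartheta)$, and let $B$ be a large constant.

- If $x<-B\sqrt{L/|J|}$, then $D<0$ because $|W|\le C\sqrt L$. So (11) follows from $Q_J\ge0$.

- If $x>B\sqrt{L/|J|}$, use the sign score, whose conditional mean is exactly $I_0(\vartheta)(\vartheta_k-\vartheta)$. Choose $\lambda=(1+o(1))\,o_J\sqrt{L/|J|}$ in $\Lambda$. This gives $Q_J\ge(B/C-C)L\ge2L$.

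- If $|x|\le B\sqrt{L/|J|}$, then Lemmas 4 and 5, the definition of $\mathcal B$ and $|J|\ge T^{\zeta_0}/2$ give
$$
o_J\sum_{t\in J}\psi^i_\vartheta(\hat Z_t)=w\{D(\vartheta)+o(\sqrt L)\},\qquad\sum_{t\in J}\psi^i_\vartheta(\hat Z_t)^2=w^2(1+o(1)).
$$
If $D\le1$, (11) is trivial. Otherwise choose $\lambda=(1+o(1))\,o_J\min(D,2\sqrt L)/w$ in $\Lambda$. This is admissible, because for $i=2$ we have $o_J\cos\vartheta_k<0$ and $\cos\vartheta$ has the sign of $\cos\vartheta_k$. Since $\lambda\to0$, a second-order expansion of the logarithm gives (11).

*Conclusion.* Let $(a,a')$ be the unit vector proportional to $(1/w,1/w')$, and put $W_k^*=aW+a'W'$. The unknown $\vartheta$ cancels in $aD+a'D'$, so for all $\vartheta$,

$$
\sqrt{D(\vartheta)_+^2+D'(\vartheta)_+^2}\ \ge\ aD(\vartheta)+a'D'(\vartheta)=(1+o(1))\sqrt{\mathcal E_k}+W_k^* .
$$

Let $y_k=\sqrt{2\log k}+\varepsilon\sqrt L/2$. On $\mathcal B\cap\{W_k^*>-y_k\}$, inequalities (3) and (11) give

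$$
\inf_\vartheta\{Q_J(\vartheta)+Q_{J'}(\vartheta)\}\ge\min\{\log(T/m_k)+\varepsilon^2L/32,\ 2L\}-o(L).
$$

The pair is then significant.

Freedman's (1975) inequality states that a martingale with increments bounded by $\epsilon$ reaches $y$ with predictable variation at most $v$ with probability at most $\exp\{-y^2/(2v+2\epsilon y)\}$. The martingale $W_k^*$ has increments $O(m_k^{-1/2})$, and on $\mathcal B$ its predictable variation is at most $1+o(1)$. Therefore

$$
\sum_k\mathsf P(\mathcal B,\ W_k^*\le-y_k)\le\sum_{k\le T}k^{-1}T^{-\varepsilon^2/8+o(1)}\to0 .
$$

With probability $1-o(1)$, each of the $\ell$ disjoint windows thus contains the span of a significant pair, and hence a reported break. Part (a) completes the proof. ∎

*Proof of Theorem 3.* Let $n=\lfloor T^\zeta\rfloor$, $n'=\lfloor rT^\zeta\rfloor$ and $n_0=\lfloor n/L\rfloor$. Divide the sample into $N_T\asymp T^{1-\zeta}$ blocks of length $n+n'+2n_0$, each followed by a buffer of length $2n_0$. Append any remaining observations to the last buffer. On the buffers, set $b_t=0$ and let $\theta_t$ be a fixed angle different from $\theta$.

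Put $I=I_j(\theta;1)$ and $I'=I_j(\theta;-1)$, and define

$$
\bar I=\{1/I+1/(rI')\}^{-1},\qquad x=\bar I/I,\qquad x'=-\bar I/(rI').
$$

Then $x-x'=1$ and $Ix^2+rI'x'^2=\bar I$. Put $y^*=\sqrt{1-\zeta}+\sqrt\chi$, choose $y$ with

$$
\max\{\sqrt{1-\zeta},\ y^*-\varepsilon/\sqrt2\}<y<y^*,
\tag{12}
$$

and define $\delta$ by $n\bar I\delta^2=2y^2L$.

Declare each block *active*, independently, with probability $\varpi=T^\chi/N_T$. An active block has angle $\theta+\delta x$ on its first $n+n_0$ points and $\theta+\delta x'$ on the rest. An inactive block has angle $\theta$ throughout. On each of the two parts, draw the $b_t$ independently from the corresponding law of Lemma 2 with $c=0$. Use $G$ in active blocks and $G'$ in inactive ones.

With probability $1-o(1)$, the resulting paths $(\theta_t,b_t)$ define a member of $\mathcal C_T$:

- Block boundaries have windows with halves of length $n_0$, and energy of order $n_0$.
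- There are at most $2T^\chi$ active blocks. Their inner breaks have windows disjoint from those of the boundaries, and energy $(2y^2+o(1))L$, which satisfies (4).
- For $j=2$, we have $b_t=0$ on active blocks. For $j=1$, Bernstein's inequality bounds the variation on all active blocks by $O(n\delta)=O(\sqrt{nL})$.

By Lemma 3, it now suffices to show that the number of active blocks cannot be guessed from $(Z_t)$.

Let $P$ and $P'$ be the densities of an active and an inactive block, and let $\mathcal L=\log(P/P')$. Since $n\delta^3\to0$, equation (8) gives

$$
\log\mathsf E_Pe^{u\mathcal L}=(u+u^2)y_1^2L+o(L).
$$

Here $y_1$ also satisfies (12) if Lemma 2 is applied with sufficient accuracy.

Put $c_0=1-\zeta-\chi$, so that $\log\{(1-\varpi)/\varpi\}=c_0L+O(1)$ and $c_0<y_1^2$. The Gärtner–Ellis theorem gives

$$
P\Big(\mathcal L\le\log\frac{1-\varpi}\varpi\Big)\ge T^{-(y_1^2-c_0)^2/(4y_1^2)-o(1)} .
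$$

We have $(y_1^2-c_0)^2/(4y_1^2)<\chi$, because $y_1<\sqrt\chi+\sqrt{\chi+c_0}$.

Let $q_i$ be the posterior probability that block $i$ is active. The $q_i$ are independent, and

$$
\mathsf E\sum_i\min(q_i,1-q_i)=N_T\int\min\{\varpi P,(1-\varpi)P'\}\ge T^\chi\,P\Big(\mathcal L\le\log\frac{1-\varpi}\varpi\Big)\to\infty .
$$

Hence $\sum_iq_i(1-q_i)\to\infty$ in probability. Given $(Z_t)$, the number of active blocks is a sum of independent Bernoulli$(q_i)$ variables. By Fourier inversion, its largest point mass is at most $C\{\sum_iq_i(1-q_i)\}^{-1/2}$. The probability of a correct guess therefore tends to zero. ∎

*Proof of Theorem 4.* Let $q(x)=x'\Omega x/2$, and let $\circ$ denote the entrywise product. The rows of $\Omega\circ R$ sum to zero, so the left side of (5) equals $-v'(\Omega\circ R)v$. A centred vector with covariance $\operatorname{diag}(v)R\operatorname{diag}(v)$ has

$$
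\mathsf Eq=v'(\Omega\circ R)v/2 .
\tag{13}
$$

*Sufficiency.* Choose $C_1$ with $|q(x)|\le C_1|x|^2$, and $C_2\ge3$ with $\mathsf P((e'\mathbf U_1)^2\ge3/C_2)\ge1/2$ for unit vectors $e$. Define

$$
q_T(x)=\max\{q(x)-2C_1(|x|^2-L^2)_+,\ -3C_1C_2L^2\}.
$$

We claim that $q_T$ has nonpositive mean at $x=\operatorname{diag}(v)R^{1/2}\mathbf U_1$ for every $v$.

If the squared operator norm of $\operatorname{diag}(v)R^{1/2}$ is at most $C_2L^2$, the lower truncation is inactive. Then $q_T\le q$, and the claim follows from (5) and (13). Otherwise $|x|^2\ge3L^2$ with probability at least $1/2$, and on that event $q_T\le-C_1L^2$. Since $q_T\le C_1L^2$ everywhere, the claim follows again.

Let $\hat D$ be the diagonal matrix of root mean squares of the first $T_0=\lfloor T^{3/4}\rfloor$ observations. Put $\xi_t=T^{-1/2}q_T(\hat D^{-1}\mathbf X_t)$ for $t>T_0$ and $\xi_t=0$ otherwise. Reject on the event (9). This test is valid by Lemma 6.

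Under the alternative, $\hat D^{-1}D=\operatorname{diag}(v)$ with $v=\mathbf 1+O_P(T^{-3/8})$. With probability tending to one, $q_T=q$ at all standardized observations. Given $\hat D$, the variables $q(\hat D^{-1}\mathbf X_t)$, $t>T_0$, are independent and identically distributed. Their variance is $\Delta^2+O_P(T^{-3/8})$ and their fourth moment is $O_P(1)$. Because $(\Omega\circ R)\mathbf 1=0$, their mean is

$$
\tfrac12v'\big(\Omega\circ(R+H/\sqrt T)\big)v=O_P(T^{-3/4})+(\Delta^2+o_P(1))/\sqrt T .
$$

Thus $\sum\xi_t\to_dN(\Delta^2,\Delta^2)$ and $\sum\xi_t^2=\Delta^2+o_P(1/L)$. The power tends to $\Phi(\Delta-z_\alpha)$.

*Necessity.* By rescaling, let $D$ be the identity. Suppose (5) fails. Since $(\Omega\circ R)\mathbf 1=0$, there is $v$ arbitrarily close to $\mathbf 1$ with $v'(\Omega\circ R)v>0$. Let $P_0=N(0,R)$ and $P_v=N(0,\operatorname{diag}(v)R\operatorname{diag}(v))$. For $v$ close enough to $\mathbf 1$, the function $f=dP_v/dP_0-1$ belongs to $L^2(P_0)$. By (13), $\mathsf E_{P_0}qf>0$.

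Let $D^*=\exp(\Gamma/\sqrt T)$ and fix $y>0$. Independent observations from

$$
(1-y/\sqrt T)\,N(0,D^*RD^*)+(y/\sqrt T)\,P_v
$$

satisfy the null hypothesis. Both this path and the alternative are differentiable in quadratic mean at $P_0$, and their scores differ by $q-yf$. Local asymptotic normality and the Neyman–Pearson lemma bound the asymptotic power of every valid sequence by $\Phi(\Delta'-z_\alpha)$, where

$$
\Delta'^2=\mathsf E_{P_0}(q-yf)^2=\Delta^2-2y\,\mathsf E_{P_0}qf+y^2\,\mathsf E_{P_0}f^2 .
$$

For small $y$, this is strictly less than $\Delta^2$. ∎
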